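\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Ro}{\mathbf{R}_{\mathrm{1d}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
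\begin{center}
{\Large\bf A short proof of training-point consistency of kernel ridge regression with varying correlation scales}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{8mm}\noindent{\bf Abstract}\quad
The correlation scale used in kernel ridge regression may shrink or grow with the sample size. For product exponential kernels on uniform grids, Mu, Xiong, and Shen (2026) proved that the training-point risk can be driven to zero exactly when the local sample size diverges, and they gave a penalty that achieves this. We give a short elementary proof of their full theorem, including their penalty, in every dimension and along every deterministic scale sequence. Centering the noise in each coordinate reduces the variance to the trace of an explicit matrix, and polynomial approximation reduces the bias to a calculation with monomials in one variable. These two steps replace the eigenvalue decay estimates, lattice-point counting, Sobolev extension, and Fourier analysis of the original proof. They also extend the theorem from mixed Sobolev signals to all continuous signals.

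\vspace{2mm}\noindent{{\bf KEY WORDS:} Centering projection; Exponential kernel; Grid design; Local sample size; Polynomial approximation.}

\section{Introduction}\label{sec:intro}

Suppose that an unknown function $f$ on $D\subset\mathbb R^d$ is observed through the regression model
\begin{equation}\label{model}
 y_i=f(\x_i)+\varepsilon_i,\qquad i=1,\ldots,N,
\end{equation}
with fixed sites $\x_i\in D$ and random errors $\varepsilon_i$. Kernel ridge regression, whose fit is also the posterior mean in Gaussian process regression \cite{rasmussen}, depends on a penalty $\rho$ and on the scale parameter $\theta$ of a correlation kernel. Sites are strongly correlated up to a distance of about $1/\theta$. Thus $M_N=N/\theta^d$ plays the role of a local sample size.

Several authors have allowed the scale to depend on $N$. Van der Vaart and van Zanten (2007) obtained posterior contraction rates for rescaled Gaussian priors \cite{vaart}, and Fang and Bhadra (2023) did so for rescaled Mat\'ern priors in fixed-design regression \cite{fang}. Sanz-Alonso (2026) determined how the $L_2$ risk of Mat\'ern regression on the torus depends on the target and kernel lengthscales, both taken to be at most one \cite{sanz}. Mu, Xiong, and Shen (2026) treated the product exponential kernel on a uniform grid in $[0,1]^d$, with no restriction on the sequence $\theta_N$ \cite{mu}. Their Theorem~3 states that, for a nonzero signal in the mixed first-order Sobolev space, consistency at the training points is attainable if and only if $M_N\to\infty$, and it specifies a penalty that attains it. We know of no proof of this theorem other than theirs.

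Most of that proof is devoted to two estimates. First, the bias is controlled through the reproducing kernel Hilbert space (RKHS) norm of $f$. Its dependence on $\theta$ is found by extending $f$ to $\mathbb R^d$ and taking Fourier transforms \cite[Lemma~2]{mu}. Second, when $\theta_N\to0$ quickly, the penalty tends to zero and the usual variance bound of order $1/\rho$ is useless. This case is handled by bounding every nonleading one-dimensional eigenvalue through a path-graph Laplacian, counting lattice points under a hyperbolic surface by induction on $d$, and summing over dyadic shells \cite[Lemmas~3 and~4]{mu}.

We show that the theorem needs neither estimate. Both the ridge smoother and its residual map are contractions, so any part of the noise or of the signal that is small in mean square can be set aside. We therefore center the noise along each coordinate of the grid. This removes at most $dN^{1-1/d}$ of the $N$ dimensions, and the trace of the correlation matrix on the remaining ones is at most $N\theta^d$, simply because $1-e^{-t}\leqslant t$. Likewise, we replace the signal by a polynomial. Monomials factor over the coordinates, as the kernel does, so only a one-dimensional finite sum is left to bound.

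Section~\ref{sec:fixed} states an upper and a lower risk bound for a general correlation matrix. Section~\ref{sec:main} states the consistency theorem and relates its proof to earlier work, and Section~\ref{sec:discussion} offers some closing remarks. The Appendix contains all proofs, which use no result of \cite{mu}.

\section{Fixed-sample risk bounds with a general correlation matrix}\label{sec:fixed}

Collect the responses, signal values, and errors of \eqref{model} in the vectors $\y$, $\f$, and $\eps$. Let $\R=(K_\theta(\x_i,\x_j))_{i,j=1}^N$ be the matrix of a correlation kernel $K_\theta$, so that $\R$ has unit diagonal. For $\rho>0$, the kernel ridge fit at the sites and its training-point risk are
\begin{equation*}
 \hat\f=\Sm\y,\quad \Sm=\R(\R+\rho\I)^{-1},\qquad
 \Risk_N(\theta,\rho;\f)=\frac1N\E\norm{\hat\f-\f}^2 .
\end{equation*}
Here $\I$ is the identity matrix and $\norm{\cdot}$ is the Euclidean norm. We write $\norm{\bv}_N^2=\norm{\bv}^2/N$ and denote the operator norm by $\norm{\cdot}_{\mathrm{op}}$.

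\begin{assumption}\label{ass:noise}
The vector $\eps$ has mean zero and covariance matrix $\sigma^2\I$, where $0<\sigma^2<\infty$.
\end{assumption}

In the upper bound below, a vector $\g$ stands in for the signal, and a projection $\Pm$ selects the part of the noise that the penalty has to suppress.

\begin{theorem}\label{th:bounds}
Let Assumption~\ref{ass:noise} hold, let $\R$ be positive definite, and let $\rho>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For every $\g\in\mathbb R^N$ and every $N\times N$ orthogonal projection matrix $\Pm$,
\begin{equation}\label{upper}
 \Risk_N(\theta,\rho;\f)\leqslant
 4\norm{\f-\g}_N^2+\frac{\rho\,\g'\R^{-1}\g}{N}
 +\frac{4\sigma^2\tr(\I-\Pm)}{N}+\frac{\sigma^2\tr(\Pm\R)}{N\rho}.
\end{equation}
\item If $\f\neq\boldsymbol 0$, then
\begin{equation}\label{lower}
 \Risk_N(\theta,\rho;\f)\geqslant
 \left(\norm{\f}_N^{-2}+\sigma^{-2}\norm{\R}_{\mathrm{op}}^2\right)^{-1}.
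\end{equation}
\end{enumerate}
\end{theorem}

With $\g=\f$ and $\Pm=\I$, \eqref{upper} is, up to a constant factor, the standard bound recorded in \cite[Lemma~1]{mu}. The simplification comes from choosing $\g$ and $\Pm$ differently.

\section{Training-point risk consistency for continuous signals}\label{sec:main}

We adopt the definition and the assumptions of \cite{mu}. Throughout, $d$ is fixed, limits are taken along $N=n^d$ with $n=2,3,\ldots$, and $\f_N$ is the vector of values of $f$ at the $N$ sites.

\begin{definition}\label{def:consistency}
Kernel ridge regression has training-point risk consistency for $f$ with respect to $\{\theta_N\}$ if $\Risk_N(\theta_N,\rho_N;\f_N)\to0$ for some deterministic penalties $\rho_N>0$.
\end{definition}

\begin{assumption}\label{ass:design}
The sites form the grid $\{1/n,2/n,\ldots,1\}^d$ in $D=[0,1]^d$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
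The kernel is $K_\theta(\x,\boldsymbol u)=\prod_{r=1}^de^{-\theta|x_r-u_r|}$ with $\theta>0$.
\end{assumption}

Listing the sites lexicographically, we obtain the Kronecker power
\begin{equation}\label{kron}
 \R=\Ro^{\otimes d},\qquad \Ro=\big(q^{|i-j|}\big)_{i,j=1}^n,\qquad q=e^{-\theta/n}.
\end{equation}
We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:kernel} hold, let $f$ be continuous on $[0,1]^d$ and not identically zero, and let $\{\theta_N\}$ be any deterministic positive sequence. Then training-point risk consistency holds for $f$ with respect to $\{\theta_N\}$ if and only if $M_N=N/\theta_N^d\to\infty$. In detail:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Suppose that $M_N\to\infty$. Then $\Risk_N(\theta_N,\rho_N;\f_N)\to0$ whenever the deterministic penalties $\rho_N>0$ satisfy
\begin{equation}\label{window}
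 a_N:=\frac{\rho_N\max\{\theta_N,\theta_N^{-1}\}^d}{N}\to0,
 \qquad
 b_N:=\frac{\min\{1,\theta_N\}^d}{\rho_N}\to0 .
\end{equation}
One such sequence is
\begin{equation}\label{penalty}
 \rho_N=\begin{cases}
 N\theta_N^d/\log N,&\theta_N\leqslant1,\\[2pt]
 M_N^{2/3},&\theta_N>1.
 \end{cases}
\end{equation}
\item Suppose that $M_*:=\liminf_NM_N<\infty$. Then all deterministic penalties $\rho_N>0$ satisfy
\begin{equation}\label{floor}
 \limsup_{N\to\infty}\Risk_N(\theta_N,\rho_N;\f_N)\geqslant
 \left\{\norm{f}_{L_2}^{-2}+\sigma^{-2}\big(1+2M_*^{1/d}\big)^{2d}\right\}^{-1}>0 .
\end{equation}
\end{enumerate}
\end{theorem}

The signals in \cite{mu} are the continuous representatives of nonzero elements of the mixed Sobolev space $H^{1,\ldots,1}([0,1]^d)$, and \eqref{penalty} is the penalty proposed there. Hence Theorem~\ref{th:main} contains every assertion of \cite[Theorem~3]{mu}.

The long-range example of \cite[Section~4]{mu} shows the effect of centering. There $d=1$ and $\theta_N=n^{-3/2}$, so \eqref{penalty} gives $\rho_N=n^{-1/2}/\log n$. With $\Pm=\I$, the two noise terms in \eqref{upper} add up to $\sigma^2n^{1/2}\log n$, which diverges. When $\Pm$ subtracts the sample mean, Lemma~\ref{lem:grid}(a) in the Appendix bounds their sum by $\sigma^2(4+\log n)/n$.

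The ingredients of the proof have precedents. Zhang (2005) bounded the error of kernel regression by an effective dimension \cite{zhang}. Splitting off a low-rank part is a familiar way to estimate that quantity; Pagliana, Rudi, De Vito, and Rosasco (2020) did it with a projection for scale-dependent Mat\'ern kernels \cite[Appendix~H]{pagliana}. Reducing consistency to a dense class of signals is also classical, as in Stone (1977) for local averaging \cite{stone} and Steinwart (2001) for support vector machines \cite{steinwart}. The matrix $\Ro$ was studied by Kac, Murdock, and Szeg\H{o} (1953) \cite{kms}, and its inverse is well known from first-order autoregression.

Mu, Xiong, and Shen (2026) used this inverse to estimate eigenvalues \cite{mu}, while we use it for the bias. They also set aside $O(n^{d-1})$ directions in the variance, namely the product eigenvectors that contain a leading factor. Our observation is that constant vectors can replace the leading eigenvectors, and that a trace bound on the complement is enough for \eqref{penalty}. Their proof of necessity is already short. Ours follows it, with the Cauchy--Schwarz inequality in place of a case distinction on $\rho$.

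\section{Discussion}\label{sec:discussion}

The local sample size criterion follows from three elementary facts about the matrix $(q^{|i-j|})$: a bound on its trace after centering, a bound on its inverse quadratic form at monomials, and a bound on its row sums. Each passes to $d$ dimensions by multiplication. A single inequality, \eqref{master} below, then gives sufficiency for long-range, fixed, and short-range correlation together.

Two limitations should be noted. First, polynomial approximation gives no convergence rate for a general continuous signal. The lemmas of \cite{mu} do give a bias rate for mixed Sobolev signals and a finer long-range variance bound. These are not part of the consistency theorem, but they remain useful for the study of rates. Second, our argument relies on the product structure \eqref{kron}, and it does not settle the questions raised in \cite{mu} about general designs, Mat\'ern kernels, and data-driven penalties.

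\section*{Appendix: Proofs}

\subsection*{Proofs in Section \ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
(i) On an eigenvector of $\R$ with eigenvalue $\lambda>0$, the matrices $\Sm$ and $\I-\Sm$ act as $\lambda/(\lambda+\rho)$ and $\rho/(\lambda+\rho)$. Both are therefore contractions, and $(\lambda+\rho)^2\geqslant4\lambda\rho$ shows that, for all $\bv\in\mathbb R^N$,
\begin{equation}\label{shrink}
 4\norm{(\I-\Sm)\bv}^2\leqslant\rho\,\bv'\R^{-1}\bv,
 \qquad
 4\norm{\Sm\bv}^2\leqslant\rho^{-1}\bv'\R\bv .
\end{equation}
Write
\begin{equation*}
 \hat\f-\f=-(\I-\Sm)(\f-\g)-(\I-\Sm)\g+\Sm(\I-\Pm)\eps+\Sm\Pm\eps .
\end{equation*}
The squared norm of this sum is at most four times the sum of the squared norms. Using contraction for the first and third terms and \eqref{shrink} for the other two, we get
\begin{equation*}
 \norm{\hat\f-\f}^2\leqslant4\norm{\f-\g}^2+\rho\,\g'\R^{-1}\g
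 +4\eps'(\I-\Pm)\eps+\rho^{-1}\eps'\Pm\R\Pm\eps .
\end{equation*}
Since $\tr(\Pm\R\Pm)=\tr(\Pm\R)$, taking expectations and dividing by $N$ proves \eqref{upper}.

(ii) Put $L=\norm{\R}_{\mathrm{op}}$. We have $(\R+\rho\I)(\hat\f-\f)=\R\eps-\rho\f$, and $\tr(\R^2)\geqslant N$ because $\R$ is symmetric with unit diagonal. Hence
\begin{align*}
 (L+\rho)^2\,\Risk_N(\theta,\rho;\f)
 &\geqslant\E\norm{\R\eps-\rho\f}_N^2
 \geqslant\sigma^2+\rho^2\norm{\f}_N^2\\
 &\geqslant\frac{(L+\rho)^2}{\sigma^{-2}L^2+\norm{\f}_N^{-2}},
\end{align*}
where the last step is the Cauchy--Schwarz inequality. This is \eqref{lower}.
\end{proof}

\subsection*{Proofs in Section \ref{sec:main}}

Recall that Kronecker products are multiplied and inverted factor by factor, and that their traces and operator norms are the products of those of the factors. Let $\I_n$ and $\J_n$ be the $n\times n$ identity and all-ones matrices. The next lemma bounds the matrix quantities that appear in Theorem~\ref{th:bounds}.

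\begin{lemma}\label{lem:grid}
Under Assumptions~\ref{ass:design} and~\ref{ass:kernel}, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The orthogonal projection $\Pm=(\I_n-\J_n/n)^{\otimes d}$ satisfies
\begin{equation*}
 \tr(\I-\Pm)\leqslant dN/n,\qquad \tr(\Pm\R)\leqslant N\min\{1,\theta\}^d .
\end{equation*}
\item The matrix $\R$ is positive definite. For each polynomial $g$ on $\mathbb R^d$ there is a constant $C_g$, independent of $n$ and $\theta$, such that the vector $\g$ of grid values of $g$ satisfies
\begin{equation*}
 \g'\R^{-1}\g\leqslant C_g\max\{\theta,\theta^{-1}\}^d\qquad\text{for }0<\theta\leqslant n/2 .
\end{equation*}
\item $\norm{\R}_{\mathrm{op}}\leqslant(1+2n/\theta)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\tr(\I-\Pm)=n^d-(n-1)^d\leqslant dn^{d-1}$. Since $0\leqslant1-q^{|i-j|}\leqslant1-e^{-\theta}\leqslant\min\{1,\theta\}$,
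\begin{equation*}
 \tr(\Pm\R)=\Big\{n-\frac1n\tr(\J_n\Ro)\Big\}^d
 =\Big\{\frac1n\sum_{i,j=1}^n\big(1-q^{|i-j|}\big)\Big\}^d
 \leqslant N\min\{1,\theta\}^d .
\end{equation*}

(b) Let $\xi_1,\ldots,\xi_n$ be independent standard normal variables, and set $z_1=\xi_1$ and $z_i=qz_{i-1}+(1-q^2)^{1/2}\xi_i$ for $i\geqslant2$. Then $\E z_iz_j=q^{|i-j|}$, and $\boldsymbol z=\A\boldsymbol\xi$ for an invertible triangular matrix $\A$. Thus $\Ro=\A\A'$ is positive definite, and so is $\R$. Solving the recursion for $\boldsymbol\xi$ gives $\A^{-1}$, whence
\begin{equation}\label{ar}
 \bv'\Ro^{-1}\bv=\norm{\A^{-1}\bv}^2
 =v_1^2+\frac1{1-q^2}\sum_{i=2}^n(v_i-qv_{i-1})^2,\qquad\bv\in\mathbb R^n .
\end{equation}
Take $v_i=(i/n)^k$ with an integer $k\geqslant0$. Then
\begin{equation*}
 |v_i-qv_{i-1}|\leqslant|v_i-v_{i-1}|+(1-q)\leqslant(k+\theta)/n .
\end{equation*}
Also $1-q^2\geqslant\theta/n$ for $\theta\leqslant n/2$, because $1-e^{-t}\geqslant t/2$ on $[0,1]$. By \eqref{ar},
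\begin{equation*}
 \bv'\Ro^{-1}\bv\leqslant1+\frac{(k+\theta)^2}{\theta}
 \leqslant(k+2)^2\max\{\theta,\theta^{-1}\}.
\end{equation*}
The grid values of a monomial $x_1^{k_1}\cdots x_d^{k_d}$ form a Kronecker product of $d$ such vectors, so the claim holds for it with $C_g=\prod_r(k_r+2)^2$. The triangle inequality for the norm $(\g'\R^{-1}\g)^{1/2}$ extends the claim to all polynomials.

(c) The norm of the symmetric matrix $\Ro$ does not exceed its largest absolute row sum, which is at most $1+2\sum_{h\geqslant1}q^h=1+2/(e^{\theta/n}-1)\leqslant1+2n/\theta$. Now take the $d$th power.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Fix a polynomial $g$. Since $n/\theta_N=M_N^{1/d}\to\infty$, we have $\theta_N\leqslant n/2$ for large $N$. Inserting Lemma~\ref{lem:grid}(a) and (b) into \eqref{upper} then gives
\begin{equation}\label{master}
 \Risk_N(\theta_N,\rho_N;\f_N)\leqslant
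 4\sup_{D}|f-g|^2+C_ga_N+\frac{4d\sigma^2}{n}+\sigma^2b_N .
\end{equation}
Under \eqref{window}, the limit superior of the risk is therefore at most $4\sup_D|f-g|^2$. By the Weierstrass theorem, every continuous function on $[0,1]^d$ is a uniform limit of polynomials, so the risk tends to zero.

For the penalty \eqref{penalty}, the pair $(a_N,b_N)$ equals $(1/\log N,\ N^{-1}\log N)$ if $\theta_N\leqslant1$, and $(M_N^{-1/3},M_N^{-2/3})$ if $\theta_N>1$. Both pairs tend to zero, so \eqref{window} holds however $\theta_N$ moves between the two cases.

(ii) By \eqref{lower} and Lemma~\ref{lem:grid}(c), whenever $\f_N\neq\boldsymbol0$,
\begin{equation*}
 \Risk_N(\theta_N,\rho_N;\f_N)\geqslant
 \left\{\norm{\f_N}_N^{-2}+\sigma^{-2}\big(1+2M_N^{1/d}\big)^{2d}\right\}^{-1}.
\end{equation*}
The Riemann sums $\norm{\f_N}_N^2$ of the continuous function $f^2$ converge to $\norm{f}_{L_2}^2>0$. Passing to a subsequence along which $M_N\to M_*$ proves \eqref{floor}.

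Either $M_N\to\infty$ or $M_*<\infty$, so (i) and (ii) give the stated equivalence.
\end{proof}

\end{document}
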